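\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\Gamma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Cycles and uniqueness for stationary discounted\\ Mean Field Games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stationary second order Mean Field Games system with discount rate $\lambda>0$ on a network. The transition conditions are of Kirchhoff type, the Hamiltonian is convex with quadratic growth, and the local coupling $V$ is smooth and nondecreasing, with $mV'(m)$ bounded near $0$. We prove that an equilibrium is determined by the current that it carries around the cycles. In particular it is unique on a tree. For $V(m)=m^\alpha$, $\alpha>0$, this characterizes trees: on any network with a cycle and for any $\lambda$, every nonempty compact subset of $\R$ is homeomorphic to the set of equilibria for some smooth uniformly convex Hamiltonian. If the network has a cycle and is not a circle, the same holds for every $V$ not of the form $\kappa\log m+C$. The circle is a true exception: there the equilibria are strictly ordered by their value functions, and the equilibrium is unique if $\sup mV'\le 9\inf mV'$.
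\end{abstract}

\begin{description}
\item[\textbf{MSC 2020}:] 35R02, 35Q89, 49N80, 35A02.
\item[\textbf{Keywords}:] mean field games, networks, discounting, uniqueness, cycles.
\end{description}

\section{Introduction}

Mean Field Games (MFG) \cite{hmc,ll} model Nash equilibria in a large population of small agents. They couple a Hamilton-Jacobi-Bellman (HJB) equation for the value function with a Fokker-Planck (FP) equation for the density. Camilli and Marchi \cite{cm} posed the ergodic system on a network. They observed that the transition conditions of the two equations are dual to each other, so that the Lasry-Lions argument gives uniqueness for increasing couplings. In this result, and in its extensions to other transition conditions \cite{adlt,bc}, the shape of the network plays no role.

In \cite{cm} the ergodic HJB equation is reached from a discounted one by letting the discount rate $\lambda$ vanish. Here we keep $\lambda>0$ and couple the discounted equation with the same FP equation. The resulting system describes the steady states of a population of impatient agents, and the Lasry-Lions argument does not apply to it. We ask: \emph{on which networks does aversion to crowding still force the steady state to be unique?}

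The answer depends on the topology. Under the assumptions of Section~\ref{sec3}, two equilibria with the same current coincide, so the set of equilibria embeds in the cycle space of the network. With respect to uniqueness for all Hamiltonians, networks fall into three classes.
\begin{itemize}
\item On a tree, uniqueness holds for every admissible nondecreasing coupling $V$.
\item On a circle, it holds if $mV'(m)$ varies by a factor of at most $9$. It fails if $V$ is smooth and $mV'(m)$ is unbounded.
\item On any other network, the only smooth admissible couplings for which it holds are $\kappa\log m+C$, $\kappa\ge0$.
\end{itemize}
In both cases of failure, the set of equilibria can be homeomorphic to any nonempty compact subset of $\R$, for instance an interval or a Cantor set.

The closest earlier results concern the torus. There, uniqueness of the discounted steady state for monotone couplings is known for \emph{small} $\lambda$: see \cite[Section 3]{cp} for smoothing couplings and \cite{cip} for local ones. Our examples include the torus with $V(m)=m$, and show that a restriction on $\lambda$ depending on the data cannot be avoided in general. Existence of discounted steady states is studied by probabilistic methods in \cite{ctz}. Uniqueness is known in models with an additional order structure, such as \cite{cdf,lw}. The system considered here differs from the discounted systems with a zero order term also in the FP equation, for which monotonicity methods do apply (see \cite{fgm}). We know of no earlier result relating uniqueness for a second order MFG system to the cycles of the state space.

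Some of the ideas have precedents elsewhere. The current is used as a parameter for first order MFG in \cite{gnp,abgr}. Topological criteria for uniqueness in static routing games with heterogeneous users are due to Milchtaich \cite{mi}. Discounting is known to allow complicated behavior in concave growth models \cite{bm}, and universality of equilibrium sets is known for finite games \cite{da}.

Section~\ref{sec2} presents the system. Section~\ref{sec3} states and proves the results. The linear theory and the a priori estimates are in the Appendix.

\vskip 6mm
{\bf Networks.} A network $\G=(\mathcal V,\mathcal E)$ is a finite connected graph in which each edge $e$ joins two distinct vertices and is identified with an interval $[0,l_e]$. Multiple edges and vertices of degree one are allowed. We set $\beta=|\mathcal E|-|\mathcal V|+1$. The network is a \emph{tree} if $\beta=0$, and a \emph{circle} if all its vertices have degree two.

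Let $Y^k=\prod_e C^k([0,l_e])$, and let $C^k(\G)$ consist of the elements of $Y^k$ that are continuous at the vertices. Functions in $H^1(\G)$ are also continuous at the vertices. A prime denotes the derivative along the edges, and integrals are over $\G$ unless otherwise indicated. We call $F\in Y^0$ \emph{balanced} if, at every vertex $v$,
\[
\sum_{e\text{ starting at }v}F_e(0)=\sum_{e\text{ ending at }v}F_e(l_e).
\]
If $F$ is balanced and Lipschitz on each edge, then $\int F'\phi=-\int F\phi'$ for $\phi\in H^1(\G)$. A \emph{current} is a balanced function that is constant on each edge. Currents form a vector space $Z$ of dimension $\beta$, and they are characterized by
\begin{equation}\label{cur}
\int J\phi'=0\qquad\text{for all }\phi\in H^1(\G).
\end{equation}

\section{A formal derivation of the discounted system}\label{sec2}

Inside the edge $e$ an agent moves according to $dX_t=-\alpha_t\,dt+\sqrt{2\nu_e}\,dW_t$, where $\nu_e>0$ and $\alpha$ is the control. At a vertex the agent enters an incident edge $e$ with probability proportional to $\nu_e$, which is the case studied in \cite{cm}. Facing a steady density $m$, the agent minimizes
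\[
\mathbb E_x\int_0^\infty e^{-\lambda t}\big[L(X_t,\alpha_t)+V(m(X_t))\big]dt .
\]
Let $u$ be the value function and $H(x,p)=\sup_\alpha[\alpha p-L(x,\alpha)]$. The optimal feedback is $H_p(x,u')$, and at equilibrium $m$ is invariant for the optimal process. This gives
\begin{equation}\label{MFG}
\left\{
\begin{aligned}
&-\nu u''+H(x,u')+\lambda u=V(m)&&\text{on the edges},\\
&\nu m''+(mH_p(x,u'))'=0&&\text{on the edges},\\
&\nu u'\text{ and }\nu m'+mH_p(x,u')\text{ are balanced},\\
&u,m\in C^2(\G),\qquad m>0,\qquad \textstyle\int m=1 .
\end{aligned}\right.
\end{equation}
The third line contains the Kirchhoff condition for $u$ and the conservation of the flux for $m$. We call a solution an \emph{equilibrium}, and denote by $\cS\subset C^2(\G)\times C^2(\G)$ the set of equilibria. The \emph{current of an equilibrium} is
\[
J=\nu m'+mH_p(x,u')\in Z,
\]
so that $-J$ is the net flow of agents.

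For two equilibria, the Lasry-Lions computation only gives
\[
\int (V(m_1)-V(m_2))(m_1-m_2)+\text{nonnegative terms}=\lambda\int(u_1-u_2)(m_1-m_2).
\]
In the ergodic case $\lambda(u_1-u_2)$ is replaced by a constant, and the right-hand side vanishes.

The following heuristic, not used in the proofs, explains the role of cycles. Suppose that a point $x_0$ becomes more crowded. Agents at $y$ then steer in the direction that lowers their \emph{discounted} exposure to $x_0$. The effect on $m(x_0)$ is instead governed by their \emph{undiscounted} exposure. On a tree both are lowered by moving away from $x_0$. On a cycle the two criteria may select opposite directions, and then the reaction reinforces the crowding.

\section{Main results}\label{sec3}

The constants $\lambda>0$ and $\nu_e>0$ are arbitrary and fixed. As in \cite{cm}, we assume that for some $\delta,C>0$ and every edge $e$
\begin{equation}\label{H}
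H_e\in C^2([0,l_e]\times\R)\text{ is convex in }p,\qquad \delta p^2-C\le H_e(x,p)\le Cp^2+C.
\end{equation}
For the coupling we set $c(m)=mV'(m)$ and assume
\begin{equation}\label{V}
V\in C^1((0,\infty)),\qquad V'\ge0,\qquad c\text{ is bounded on }(0,1].
\end{equation}
This covers the nondecreasing functions in $C^1([0,\infty))$, all powers $m^\alpha$ with $\alpha>0$, and the logarithm. Note that $c$ is constant exactly when $V=\kappa\log m+C$.

\begin{Theorem}\label{T1}
Assume \eqref{H}-\eqref{V}. Then $\cS$ is nonempty and compact, and two equilibria with the same current coincide. Hence $\cS$ is homeomorphic to a compact subset of $\R^\beta$, and on a tree the equilibrium is unique.

If $\G$ is a circle and $(u_1,m_1)$, $(u_2,m_2)$ are distinct equilibria, then either $u_1<u_2$ on $\G$ or $u_1>u_2$ on $\G$.
\end{Theorem}

\begin{Theorem}\label{T2}
Assume \eqref{H}-\eqref{V}. The equilibrium is unique in each of the following cases:
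\begin{itemize}
\item[(i)] $c$ is constant;
\item[(ii)] $\G$ is a circle and $\sup c\le 9\inf c$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{T3}
Let $V\in C^\infty((0,\infty))$ satisfy \eqref{V}, and assume one of the following:
\begin{itemize}
\item[(i)] $\G$ is neither a tree nor a circle, and $c$ is not constant;
\item[(ii)] $\G$ is a circle and $c$ is unbounded.
\end{itemize}
Then for every nonempty compact set $\Sigma\subset\R$ there is a Hamiltonian satisfying \eqref{H} for which $\cS$ is homeomorphic to $\Sigma$. Each $H_e$ is $C^\infty$, and $H_{pp}$ lies between two positive constants.
\end{Theorem}

Theorems \ref{T1} and \ref{T3} give a complete answer for power couplings.

\begin{Corollary}
Let $V(m)=m^\alpha$ with $\alpha>0$. The equilibrium is unique for every $H$ satisfying \eqref{H} if and only if $\G$ is a tree. If $\beta=1$, the sets $\cS$ that occur are, up to homeomorphism, exactly the nonempty compact subsets of $\R$.
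\end{Corollary}

\begin{Remark}
For $V(m)=\log m+\log(1+m)$ the function $c$ is nonconstant with values in $(1,2)$. So, for this coupling, uniqueness for all $H$ holds on trees, on circles and on no other network.
\end{Remark}

\begin{Remark}
On a circle with constant $\nu$, the Hamiltonian constructed in Theorem \ref{T3} is smooth across the vertices. Adding $\frac12(p_2^2+\dots+p_d^2)$ to it, we obtain a continuum of steady states on the $d$-dimensional torus with $V(m)=m$, for any given $\lambda>0$. The Hamiltonian depends on $\lambda$, so this agrees with \cite{cp,cip}.
\end{Remark}

\begin{Remark}
Two questions are not settled here. On a circle we do not treat bounded $c$ with $\sup c>9\inf c$, and we do not claim that $9$ is optimal. For $\beta\ge2$ we do not determine which compact subsets of $\R^\beta$ occur, beyond those that embed in $\R$.
\end{Remark}

\subsection{On the difference of two equilibria}

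Let $a,\gamma,b,\hat b\in Y^0$ with $a,\gamma\ge0$. We consider solutions $(w,\mu,j)\in C^2(\G)\times C^1(\G)\times Z$ of
\begin{equation}\label{lin}
\left\{
\begin{aligned}
&-\nu w''+\hat b w'+\lambda w=\gamma\mu,\qquad&&\nu w'\text{ is balanced},\\
&\nu\mu'+b\mu+aw'=j,&&\textstyle\int\mu=0 .
\end{aligned}\right.
\end{equation}
Reversing the coordinate of an edge changes the signs of $b$, $\hat b$ and $j$ there, and preserves the form of \eqref{lin}. On a circle we orient all the edges coherently. Then $j$ is a real number and $\nu w'$ is continuous.

\begin{Proposition}\label{P1}
Let $(w,\mu,j)$ solve \eqref{lin}.
\begin{itemize}
\item[(i)] If $j=0$, then $w=\mu=0$.
\item[(ii)] If $\G$ is a circle and $j>0$, then $w$ is nonconstant and has no zero, and $w\mu>0$ wherever $w'<0$.
\end{itemize}
\end{Proposition}

\begin{proof}
Take a point of $\G$ and a direction issuing from it, and orient the edge in that direction. Suppose that $j=0$, or that $\G$ is a circle and $j<0$ for this orientation. We claim that at the given point we cannot have
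\begin{equation}\label{trap}
w\ge0,\qquad \mu\le0,\qquad w'>0 .
\end{equation}
Assume \eqref{trap} and move forward. As long as $w'>0$, we have $w\ge0$ and $\nu\mu'+b\mu\le0$, hence $\mu\le0$. Therefore $\nu w''-\hat bw'=\lambda w-\gamma\mu\ge0$, which prevents $w'$ from reaching zero. So \eqref{trap} holds up to and including the end of the edge. By the Kirchhoff condition, $w$ has a positive outgoing derivative along another edge at that vertex; on a circle this is the next edge. Repeating the argument, we find an infinite sequence of vertices along which $w$ is strictly increasing. This is impossible, and the claim follows. The claim also applies to the solution $(-w,-\mu,-j)$.

(i) Since $\int\mu=0$, the function $\mu$ vanishes somewhere. Let $x_0$ be any zero of $\mu$. Changing sign if necessary, we may assume $w(x_0)\ge0$. By the claim no outgoing derivative of $w$ at $x_0$ is positive. Hence all of them vanish, by the Kirchhoff condition if $x_0$ is a vertex. If $w(x_0)>0$, then $w''(x_0)>0$ along any direction. Slightly beyond $x_0$ we then have $w>0$ and $w'>0$, and also $\mu\le0$ by the second equation. This contradicts the claim. Thus $w=w'=\mu=0$ at $x_0$, and by uniqueness for the Cauchy problem $w=\mu=0$ on every edge containing $x_0$. We conclude by the connectedness of $\G$.

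(ii) At a point where $w'<0$, the claim in the backward direction excludes $w\ge0\ge\mu$. The claim for $(-w,-\mu,-j)$ in the forward direction excludes $w\le0\le\mu$. Hence $w\mu>0$ there. If $w$ were constant, Lemma \ref{LA1} would give $\mu=0$, and so $j=0$.

Changing the sign of the solution and reversing the orientation preserves $j>0$. So we may assume that $w$ is positive at some point. Suppose that $w$ vanishes somewhere, and let $x_0$ be its first zero after that point. Then $w'(x_0)\le0$, and equality holds because $w\mu=0$ at $x_0$. Points with $w>0>w'$, and hence with $\mu>0$, accumulate at $x_0$ from the left. Thus $\mu(x_0)\ge0$. If $\mu(x_0)=0$, then $\nu\mu'=j>0$ at $x_0$, so $\mu<0$ just before $x_0$, a contradiction. Therefore $\mu(x_0)>0$, and $-\nu w''+\hat bw'+\lambda w\ge0$ near $x_0$. Hopf's lemma gives $w'(x_0)<0$, again a contradiction.
\end{proof}

The linearization of \eqref{MFG} at an equilibrium $(u,m)$ is \eqref{lin} with
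\[
b=\hat b=H_p(x,u'),\qquad a=mH_{pp}(x,u'),\qquad\gamma=V'(m).
\]
We call the equilibrium \emph{nondegenerate} if every solution of this linearization has $w=0$.

\begin{Proposition}\label{P2}
In both cases of Theorem \ref{T2}, every equilibrium is nondegenerate.
\end{Proposition}

\begin{proof}
Let $J$ be the current of $(u,m)$, set $z=\mu/m$, and write $c$ for $c(m(x))$. Since $bm=J-\nu m'$, the linearized system becomes
\begin{align}
&-(\nu mw')'+Jw'=m(cz-\lambda w),\label{e1}\\
&\nu mz'+Jz+aw'=j,\qquad\textstyle\int mz=0 .\label{e2}
\end{align}

(i) Multiply \eqref{e1} by $cz-\lambda w$ and integrate. Since $c$ is constant, \eqref{e2} and \eqref{cur} give
\[
\int m(cz-\lambda w)^2=-c\int a(w')^2-\lambda\int\nu m(w')^2 .
\]
So $w$ is constant and $\lambda w=cz$. Integrating against $m$, we get $w=0$.

(ii) By (i) we may assume $c_0:=\inf_{(0,\infty)}c>0$. Suppose that $w\not\equiv0$. By Proposition \ref{P1}, after possibly changing sign and orientation, we have $j>0$ and $w>0$. Moreover $z>0$ on the nonempty open set $\{w'<0\}$. By \eqref{e2}, the quotient $\tau=z/w$ satisfies
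\[
\nu m\tau'+J\tau=\frac jw-(a+\nu m\tau)\frac{w'}w .
\]
Multiplying \eqref{e1} by $\tau^+=\max(\tau,0)$ and integrating, we obtain
\[
\int mw(c\tau-\lambda)\tau^+
=j\int_{\{\tau>0\}}\frac{w'}w-\int_{\{\tau>0\}}(a+\nu m\tau)\frac{(w')^2}w .
\]
The first term on the right is nonpositive, because $\int w'/w=0$ and $w'\ge0$ on $\{\tau\le0\}$. The last integral is strictly positive. Set $s=c_0\tau/\lambda$ and $k=c/c_0\in[1,9]$. Using also the integral of \eqref{e1} and $\int mz=0$, we have
\[
\int mw\,(ks-1)s^+<0,\qquad\int mw\,(ks-1)=0,\qquad\int mw\,s=0 .
\]
Hence the function $4(ks-1)s^+-(ks-1)+s$ is negative somewhere. But where $s\le0$ it equals $1-(k-1)s>0$. Where $s>0$ it equals $4ks^2-(k+3)s+1$, a quadratic in $s$ with discriminant $(k-1)(k-9)\le0$. This is a contradiction.
\end{proof}

\subsection{On the response to a localized drift}

For $b\in Y^0$, let $w=R_bg$ solve $-\nu w''+bw'+\lambda w=g$ with the Kirchhoff condition. Let $m=M(b)$ be the invariant density, defined by $\nu m'+bm\in Z$ and $\int m=1$. Both are given by Lemma \ref{LA1}. The operator
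\[
K_{b,\hat b}\,\xi=\big(R_{\hat b}[V'(M(b))\,DM(b)\xi]\big)'
\]
describes how $u'$ responds, through the density, to a change $\xi$ of the drift. By Lemma \ref{LA1}, the map $(b,\hat b)\mapsto K_{b,\hat b}$ is continuous from $Y^0\times Y^0$ to $\cL(L^1,Y^0)$. If $V$ is smooth, this map is also smooth from $Y^k\times Y^k$ to $\cL(Y^k,Y^{k+1})$, for every $k\ge0$.

The next result says that a cycle can make the response positive.

\begin{Proposition}\label{P3}
In both cases of Theorem \ref{T3} there are a positive $m_0\in C^\infty(\G)$ with $\int m_0=1$, a closed interval $I$ inside an edge, and a number $k_0>0$ with the following property. If $b_0=-\nu m_0'/m_0$, then
\begin{equation}\label{pos}
\Big|K_{b_0,b_0}\xi(x)-k_0\int\xi\Big|\le\frac{k_0}{12}\|\xi\|_{L^1}
\end{equation}
for all $x\in I$ and all $\xi\in Y^0$ supported in $I$.
\end{Proposition}

\begin{proof}
\emph{Step 1: reduction to the sign of an integral.}
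Call \emph{weight} a measurable function $m$ that lies between two positive constants and has $\int m=1$. Let $y$ be an interior point of an edge and $s\in\{0,\lambda\}$. By the Lax-Milgram theorem there is a unique function $\zeta=\zeta_s^y$, of class $H^1$ on the network cut at $y$, such that
\[
\zeta(y+)-\zeta(y-)=1,\qquad\int m\zeta=0,\qquad
\int(\nu m\zeta'\phi'+sm\zeta\phi)=0\quad\forall\phi\in H^1(\G).
\]
Here $\zeta'$ is the derivative away from $y$. For $s=\lambda$ the second condition follows from the third. Put
\[
Q(m,y)=\int c(m)\,m\,\zeta_0^y\,\zeta_\lambda^y .
\]
We need three properties of these functions.

First, $y\mapsto\zeta_s^y\in L^2$ is continuous inside an edge. Indeed, subtracting a translate of a fixed function with a unit jump leaves a problem in $H^1(\G)$ whose data are continuous in $y$.

Second, if $m_n\to m$ and $1/m_n\to1/m$ in $L^1$, the corresponding functions $\zeta_s^y$ converge uniformly. Indeed, $(\zeta,\nu m\zeta')$ solves a first order linear system with coefficients $1/(\nu m)$ and $sm$, whose fundamental matrices converge uniformly. Its initial values on the edges of the cut network are the unique solution of a finite linear system whose coefficients converge.

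Third, let $g\in L^\infty$ and let $w\in H^1(\G)$ be the weak solution of $-(\nu mw')'+\lambda mw=mg$. Multiplying by $\zeta_\lambda^y$ and integrating by parts on the cut network, we get
\begin{equation}\label{rec}
(\nu mw')(y)=\int mg\,\zeta_\lambda^y .
\end{equation}

Now suppose that $Q(m,y)<0$ for some weight $m$ and some $y$ inside an edge $e$. Approximate $m$ almost everywhere, with uniform positive bounds, by smooth weights that are constant near each vertex. By the second property, one of these weights $m_0$ has $Q(m_0,y)<0$. We have $M(b_0)=m_0$. Moreover $DM(b_0)\xi=m_0z$, where $\nu m_0z'+m_0\xi\in Z$ and $\int m_0z=0$. Since $\nu m_0(\zeta_0^t)'\in Z$ for every $t$, for $\xi$ supported inside $e$ the solution is
\[
z=-\frac1{\nu_e}\int_e\xi(t)\,\zeta_0^t\,dt .
\]
By \eqref{rec} with $g=c(m_0)z$, for $x$ inside $e$ we obtain
\[
K_{b_0,b_0}\xi(x)=\int_e k(x,t)\xi(t)\,dt,\qquad
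k(x,t)=-\frac1{\nu_e^2m_0(x)}\int c(m_0)m_0\,\zeta_\lambda^x\,\zeta_0^t .
\]
The kernel is continuous and $k_0:=k(y,y)>0$. So \eqref{pos} holds on a small interval $I$ around $y$. It remains to find a weight with $Q<0$.

\smallskip
\emph{Step 2: $\G$ is neither a tree nor a circle.}
There are a simple cycle $\cC$, a vertex $v\in\cC$ and an edge $e_*\not\subset\cC$ incident to $v$. Parametrize $\cC$ by $x\in[0,L]$, with both ends at $v$.

Since $c$ is not constant, there are $h_1,h_2>0$ with $c(h_1)<c(h_2)$, one of which is smaller than $1/L$. Hence we can choose $x_*\in(0,L)$ so that the function $h$ equal to $h_1$ on $(0,x_*)$ and to $h_2$ on $(x_*,L)$ satisfies
\[
\omega:=1-\int_0^Lh>0 .
\]
On $e_*$ fix an interval $T$ starting at $v$, followed by an adjacent interval $D$ that does not reach the other end of $e_*$. For small $\sigma>0$ let $P=[\sigma,L-\sigma]\subset\cC$ and
\[
m=\begin{cases}
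\sigma^2/\nu&\text{on }(0,\sigma)\cup(L-\sigma,L)\subset\cC,\\
h&\text{on }P,\\
\sigma^2&\text{on }T,\\
h_D&\text{on }D,\\
\sigma^3&\text{elsewhere}.
\end{cases}
\]
The constant $h_D$ is fixed by $\int m=1$, so that $h_D|D|=\omega+O(\sigma)$. We take $y=\sigma/2\in\cC$.

We first compute $\zeta=\zeta_0^y$. It minimizes $\int\nu m(\zeta')^2$ among functions with a unit jump at $y$. By truncation $\zeta(y-)\le\zeta\le\zeta(y+)$, and hence $|\zeta|\le1$. The function $F=\nu m\zeta'$ is a current. Each edge outside $\cC$ contains a fixed interval on which $m=\sigma^3$, so $F=O(\sigma^3)$ on these edges. It follows that $\zeta=\zeta(v)+O(\sigma)$ on $T\cup D$, and that $F$ is constant along $\cC$ up to $O(\sigma^3)$. Since
\[
\int_0^L\zeta'=-1,\qquad\int_0^L\frac{dx}{\nu m}=\frac2\sigma+O(1),
\]
we get $F=-\sigma/2+O(\sigma^2)$ on $\cC$. Therefore $\zeta=\zeta(v)+\frac12+O(\sigma)$ on $P$. The condition $\int m\zeta=0$ now gives
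\begin{equation}\label{zP}
\zeta=\frac\omega2+O(\sigma)\qquad\text{on }P .
\end{equation}

Let $w$ solve $-(\nu mw')'+\lambda mw=c(m)m\zeta$, and set $\Psi=\nu mw'$. By \eqref{rec}, $Q(m,y)=\Psi(y)$. By \eqref{V}, $c(m)$ is bounded uniformly in $\sigma$. So $w$ is bounded by the maximum principle, and $\Psi'=O(m)$. On a fixed interval of an edge on which $m$ is constant, $w''$ and hence $w'$ are bounded. Thus $\Psi=O(\sigma^2)$ at both endpoints of every edge outside $\cC$. On the two short intervals of $\cC$ we have
\begin{align*}
\Psi&=\sigma\,(w(\sigma)-w(v))+O(\sigma^3)&&\text{on }(0,\sigma),\\
\Psi&=\sigma\,(w(v)-w(L-\sigma))+O(\sigma^3)&&\text{on }(L-\sigma,L).
\end{align*}
Since $\Psi$ is balanced at $v$, these two values differ by $O(\sigma^2)$. Adding them, we find
\begin{equation}\label{Qw}
Q(m,y)=\frac\sigma2\,\big(w(\sigma)-w(L-\sigma)\big)+O(\sigma^2).
\end{equation}

Let $W$ solve $-(\nu hW')'+\lambda hW=c(h)h$ on $(0,L)$ with Neumann conditions, and set $\bar w=w-\frac\omega2W$ on $P$. The flux $\nu h\bar w'$ is $O(\sigma)$ at the ends of $P$, and its jumps at the vertices in $P$ are $O(\sigma^2)$. Together with \eqref{zP}, this gives
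\[
\int_P\big(\nu h(\bar w')^2+\lambda h\bar w^2\big)\le C\sigma\|\bar w\|_{L^\infty(P)} .
\]
Hence $\bar w=O(\sigma)$ uniformly on $P$, and \eqref{Qw} becomes
\[
Q(m,y)=\frac{\sigma\omega}4\,(W(0)-W(L))+O(\sigma^2).
\]
By the maximum principle, $c(h_1)\le\lambda W\le c(h_2)$. So $\nu hW'$ is nondecreasing on $(0,x_*)$ and nonincreasing on $(x_*,L)$. It vanishes at both ends, and therefore $W'\ge0$. Also, $W$ is not constant, because $c(h)$ is not. Thus $W(0)<W(L)$, and $Q(m,y)<0$ for small $\sigma$.

\smallskip
\emph{Step 3: $\G$ is a circle.}
Use the coordinate $t=\int dx/\sqrt\nu$ and set $\tilde m=\sqrt\nu\,m$. Then $m\,dx=\tilde m\,dt$, and $\zeta_s=\zeta_s^y$ solves
\begin{equation}\label{ode}
\partial_t(\tilde m\,\partial_t\zeta)=s\,\tilde m\,\zeta .
\end{equation}
Write the circle cut at $y$ as $-4\ell<t<2\ell$, and let $x_0$ be the point $t=0$. Choose $y$ so that neither $y$ nor $x_0$ is a vertex. Fix $A$ with
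\[
8<A<8\cosh^2(\sqrt\lambda\,\ell).
\]
Let $\tilde m$ equal $1$ on $(-4\ell,\ell)$ and $A-1$ on $(\ell,2\ell)$, up to a normalizing factor that does not affect $\zeta_s$.

The flux $F=\tilde m\,\partial_t\zeta_s$ takes the same value at the two ends and solves $\partial_t(\tilde m^{-1}\partial_tF)=s\tilde m^{-1}F$. By the maximum principle it is identically zero or has a strict sign. Since $\zeta_s(-4\ell)-\zeta_s(2\ell)=1$, it is negative.

Let $\varphi_s$ and $\psi_s$ solve \eqref{ode} with Cauchy data $(1,0)$ and $(0,1)$ at $t=0$. Then $\varphi_s\ge1$ and $\zeta_s=\zeta_s(x_0)\varphi_s+F(0)\psi_s$. As $\int\tilde m\zeta_s\,dt=0$, the sign of $\zeta_s(x_0)$ is that of $\int\tilde m\psi_s\,dt$. The flux of $\psi_\lambda$ equals $1+A\sinh^2(\sqrt\lambda\,\ell)$ at $t=2\ell$, and $\cosh(4\sqrt\lambda\,\ell)$ at $t=-4\ell$. Hence
\[
\lambda\int\tilde m\psi_\lambda\,dt=\sinh^2(\sqrt\lambda\,\ell)\,\big(A-8\cosh^2(\sqrt\lambda\,\ell)\big)<0,
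\]
whereas $\int\tilde m\psi_0\,dt=\ell^2(A-8)>0$. So $\zeta_0(x_0)\zeta_\lambda(x_0)<0$.

Since $c$ is unbounded, \eqref{V} gives $h_n\to\infty$ with $c(h_n)\to\infty$. Replace $m$ by $h_n$ on the interval centered at $x_0$ of length $h_n^{-1}c(h_n)^{-1/2}$. Multiply $m$ elsewhere by the constant, tending to $1$, that restores unit mass. The resulting weights satisfy $m_n\to m$ and $1/m_n\to1/m$ in $L^1$. By the second property in Step 1,
\[
Q(m_n,y)=c(h_n)^{1/2}\big(\zeta_0(x_0)\zeta_\lambda(x_0)+o(1)\big)+O(1),
\]
which is negative for large $n$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{T1}]
Existence and compactness are proved in Proposition \ref{PA}. Let $(u_i,m_i)$, $i=1,2$, be equilibria with currents $J_i$. Then $w=u_1-u_2$, $\mu=m_1-m_2$ and $j=J_1-J_2$ solve \eqref{lin} with
\begin{align*}
b&=H_p(x,u_1'),&\hat b&=\int_0^1H_p(x,u_2'+sw')\,ds,\\
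\gamma&=\int_0^1V'(m_2+s\mu)\,ds,&a&=m_2\int_0^1H_{pp}(x,u_2'+sw')\,ds .
\end{align*}
By Proposition \ref{P1}(i), the continuous map $(u,m)\mapsto J$ from $\cS$ to $Z$ is injective. Since $\cS$ is compact, this map is a homeomorphism onto its image. On a circle, two distinct equilibria have $j>0$ for one of the two orientations. Then $w$ has no zero by Proposition \ref{P1}(ii).
\end{proof}

\begin{Remark}
Only the signs of $a$ and $\gamma$ were used. So the current still determines the equilibrium if $H(x,p)-V(m)$ is replaced by any $C^2$ function $H(x,p,m)$ that is convex in $p$ and nonincreasing in $m$. In particular, on a tree such a congestion model has at most one equilibrium, with no condition on $H_{pm}$.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{T2}]
Both hypotheses are preserved when $V$ is replaced by $tV$ with $t>0$, and neither involves $H$. The result follows from Propositions \ref{P2} and \ref{PA}.
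\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We shall reduce \eqref{MFG} to a scalar equation $f(\theta)=\theta$, with $f$ chosen in advance.

\smallskip
\emph{Step 1: choice of the constants.}
Let $m_0,b_0,I,k_0$ be given by Proposition \ref{P3}. Fix a smooth $\chi\ge0$, supported in the interior of $I$, with $\int\chi=1/k_0$. For $\vartheta\in C(I)$, let $\bar\vartheta=k_0\int\chi\vartheta$ be its average with respect to $\chi$.

By \eqref{pos} and the continuity of $K_{b,\hat b}$, there are $r,C_1>0$ and $\eps_0\in(0,1]$ with the following property. Let $0<\eps\le\eps_0$, and let $K$ be any average of operators $K_{b,\hat b}$ with $\|b-b_0\|_\infty\le r$ and $\|\hat b-b_0\|_\infty\le r$. Then $\|\eps K\|_{\cL(Y^0)}\le1/2$, and the unique solution $q\in Y^0$ of $q=K(\chi\vartheta+\eps q)$ satisfies
\begin{equation}\label{star}
|q-\bar\vartheta|\le\tfrac16\|\vartheta\|_\infty\ \text{ on }I,\qquad|q|\le C_1\|\vartheta\|_\infty\ \text{ on }\G .
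\end{equation}
Fix $\eta>0$ with $3\eta\|\chi\|_\infty\le r/2$. The Hamiltonian will have the form
\begin{equation}\label{Ham}
H(x,p)=V(m_0(x))+b_0(x)p+\frac\eps2p^2+\chi(x)\int_0^p\Phi(x,s)\,ds ,
\end{equation}
where $\Phi$ is smooth on $I\times\R$ and nondecreasing in $s$, with $|\Phi|\le\eta$ and $\Phi(x,0)=0$. Every such $H$ satisfies \eqref{H}. It also satisfies the hypothesis of Lemma \ref{LA2}, with $H(\cdot,0)$, $H_p(\cdot,0)$ and $\Lambda$ independent of $\eps\le1$ and of $\Phi$. So all its equilibria have $\|u'\|_\infty\le C_2$, with $C_2$ independent of $\eps$ and $\Phi$. We fix $\eps\in(0,\eps_0]$ such that
\[
\eps\max(C_2,\,3\eta C_1)\le r/2 .
\]

\smallskip
\emph{Step 2: the function $f$.}
We use a standard way of prescribing a fixed point set (compare \cite{ro}). After an affine change of variable, $0\in\Sigma\subset[-\eta/2,\eta/2]$. Take a smooth $\varphi\ge0$ with zero set $\Sigma$, so small that $\varphi(\theta)+|\theta\varphi'(\theta)|\le1/2$ on $[-\eta,\eta]$. Take a smooth $g$ with $0\le g'\le1$, $g(\theta)=\theta$ for $|\theta|\le\eta/2$, and $g'(\theta)=0$ for $|\theta|\ge\eta$. Then $f=g\cdot(1-\varphi\circ g)$ satisfies
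\[
|f|\le\eta,\qquad0\le f'\le\tfrac32,\qquad f'(\theta)=0\text{ for }|\theta|\ge\eta,\qquad\{\theta:f(\theta)=\theta\}=\Sigma .
\]

\smallskip
\emph{Step 3: construction of $H$.}
Define a curve $\theta\mapsto p_\theta\in Y^0$ by $p_0=0$ and
\begin{equation}\label{curve}
\begin{gathered}
\dot p_\theta=K_{b_\theta,\hat b_\theta}(\chi+\eps\dot p_\theta),\\
b_\theta=b_0+\theta\chi+\eps p_\theta,\qquad\hat b_\theta=b_0+f(\theta)\chi+\eps p_\theta,
\end{gathered}
\end{equation}
where the dot denotes $d/d\theta$. On the set where $|\theta|<3\eta$ and $\eps\|p\|_\infty<r/2$, we can solve \eqref{curve} for $\dot p_\theta$. This gives a smooth differential equation in $Y^0$, with speed at most $C_1$ by \eqref{star}. So the solution exists for $|\theta|\le2\eta$, and
\[
\|p_\theta\|_\infty\le2\eta C_1,\qquad\dot p_\theta\ge\tfrac56\ \text{ on }I .
\]
If the curve is smooth with values in $Y^k$, then by \eqref{curve} it is smooth with values in $Y^{k+1}$. Hence $p_\theta(x)$ is smooth in $(x,\theta)$ on each edge.

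For $x\in I$ and $|\theta|\le2\eta$ set
\[
\Phi(x,p_\theta(x))=f(\theta),
\]
and extend $\Phi(x,\cdot)$ by constants to $\R$. Since $f$ is constant near $\pm2\eta$, the function $\Phi$ is smooth. It has the properties required in Step 1, and $0\le\partial_s\Phi\le9/5$. Let $H$ be given by \eqref{Ham}. Then $\eps\le H_{pp}\le\eps+2\|\chi\|_\infty$ and $H_p(x,p_\theta)=\hat b_\theta$. Put
\[
m_\theta=M(b_\theta),\qquad u_\theta=\int_0^\theta R_{\hat b_s}\big[V'(m_s)\dot m_s\big]\,ds .
\]
The function $u_\theta$ satisfies the Kirchhoff condition, and $u_\theta'=p_\theta$ by \eqref{curve}. Moreover
\begin{equation}\label{hjbth}
-\nu u_\theta''+H(x,u_\theta')+\lambda u_\theta=V(m_\theta),
\end{equation}
because the two sides agree at $\theta=0$ and have the same derivative in $\theta$. If $\theta\in\Sigma$, then $b_\theta=\hat b_\theta=H_p(x,u_\theta')$, so $(u_\theta,m_\theta)$ is an equilibrium. The resulting map $\Sigma\to\cS$ is continuous. It is injective because $\dot p_\theta>0$ on $I$.

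\smallskip
\emph{Step 4: there are no other equilibria.}
Let $(u,m)\in\cS$, and set
\[
\vartheta(x)=\Phi(x,u'(x)),\qquad\theta=\bar\vartheta\in[-\eta,\eta],\qquad w=u-u_\theta .
\]
Then $m=M(b)$ with $b=b_0+\chi\vartheta+\eps u'$, and $b-b_\theta=\chi(\vartheta-\theta)+\eps w'$. Subtracting \eqref{hjbth} from the equation of $u$ gives
\begin{equation}\label{wR}
w=R_{\hat b}\big[V(M(b))-V(M(b_\theta))\big],\qquad\hat b=\int_0^1H_p(x,p_\theta+sw')\,ds .
\end{equation}
Therefore
\[
w'=K\big(\chi(\vartheta-\theta)+\eps w'\big),\qquad K=\int_0^1K_{b_\theta+s(b-b_\theta),\,\hat b}\,ds .
\]
By the choice of $\eta$ and $\eps$, the drifts $b$, $b_\theta$ and $\hat b$ are within $r$ of $b_0$. Let $N=\|\vartheta-\theta\|_\infty$. Since $\vartheta-\theta$ has zero average, \eqref{star} gives $|w'|\le N/6$ on $I$. Hence
\[
|\vartheta(x)-f(\theta)|=|\Phi(x,u'(x))-\Phi(x,p_\theta(x))|\le\tfrac3{10}N\qquad\text{for }x\in I .
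\]
Averaging, we get $|\theta-f(\theta)|\le\frac3{10}N$. The two inequalities give $N\le\frac35N$, so $N=0$ and $\theta\in\Sigma$. Now \eqref{star} gives $w'=0$ on $\G$. Thus $b=b_\theta$ and $m=m_\theta$, and $w=0$ by \eqref{wR}.

The map $\Sigma\to\cS$ is therefore a continuous bijection from a compact set, and so a homeomorphism.
\end{proof}

\appendix
\section{Appendix}

\subsection{Auxiliary results for the linear equations}

The following facts are essentially known (see \cite{cm,adlt}). We include a proof in the form that we use.

\begin{Lemma}\label{LA1}
Let $b,g\in Y^0$.
\begin{itemize}
\item[(i)] There is a unique $w=R_bg\in C^2(\G)$ such that $\nu w'$ is balanced and $-\nu w''+bw'+\lambda w=g$.
\item[(ii)] There is a unique $\mu=N_bg\in C^1(\G)$ with $\nu\mu'+b\mu+g\in Z$ and $\int\mu=0$. There is a unique $m=M(b)\in C^1(\G)$ with $\nu m'+bm\in Z$ and $\int m=1$, and it is positive.
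\item[(iii)] For $k\ge0$, the objects $R_b\in\cL(Y^k,C^{k+2})$, $N_b\in\cL(Y^k,C^{k+1})$ and $M(b)\in C^{k+1}$ depend smoothly on $b\in Y^k$, and $DM(b)\xi=N_b(M(b)\xi)$. Moreover $R_b$ and $N_b$ extend to elements of $\cL(L^1,C^1)$ and $\cL(L^1,C^0)$ that depend continuously on $b\in Y^0$.
\end{itemize}
\end{Lemma}

\begin{proof}
By variation of constants, each problem reduces to a square linear system. Its size is $2|\mathcal E|$ in (i), and $|\mathcal E|+\beta=2|\mathcal E|-|\mathcal V|+1$ in (ii). So existence follows from uniqueness.

At a maximum point of $w$ we have $w'=0$ and $w''\le0$ along every incident edge, by the Kirchhoff condition if the point is a vertex. The same holds at a minimum point with $w''\ge0$. Hence $\min g\le\lambda w\le\max g$, which proves (i).

For (ii) it suffices to show that a nontrivial $\mu\in C^1(\G)$ with $\nu\mu'+b\mu=j\in Z$ has no zero. Otherwise, up to a change of sign, $\{\mu>0\}$ has a component $\Omega\ne\G$. At each of the finitely many ends of $\Omega$, orient the edge outwards. There $j=\nu\mu'\le0$. These values of $j$ add up to zero, because $j$ is a current, so they all vanish. On the corresponding edges $\mu$ solves $\nu\mu'+b\mu=0$ and has a zero, so it vanishes identically. This contradicts $\mu>0$ on $\Omega$.

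Finally, each problem is given by an isomorphism between fixed Banach spaces that depends affinely on $b$, and inversion is smooth. For data in $L^1$ we use the spaces $W^{2,1}$ and $W^{1,1}$ on the edges. The formula for $DM(b)$ follows by differentiating $\nu m'+bm\in Z$.
\end{proof}

\subsection{Auxiliary results for the MFG system}

Write $H(x,p)=h_0(x)+b_0(x)p+G(x,p)$, where $h_0=H(\cdot,0)$ and $b_0=H_p(\cdot,0)$. By convexity $G\ge0$.

\begin{Lemma}\label{LA2}
Assume \eqref{V}. Let $H$ be $C^2$ and convex in $p$, with $|H_p|^2\le\Lambda(1+G)$. Then every solution of \eqref{MFG} with coupling $tV$, $t\in[0,1]$, satisfies $\|u\|_{C^1}\le C$, where $C$ depends only on $\G,\nu,\lambda,V,h_0,b_0$ and $\Lambda$.
\end{Lemma}

\begin{proof}
Let $b=H_p(x,u')$, $E=\int G(x,u')$ and $B=t\int V(m)^+$. Taking $\phi=1/m$ in \eqref{cur} gives $\int\nu(m'/m)^2=-\int bm'/m$. Since $m=1/|\G|$ at some point, it follows that
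\begin{equation}\label{logm}
\|\log M(b)\|_\infty\le C(1+\|b\|_{L^2}).
\end{equation}
The right-hand side is at most $C(1+E)^{1/2}$. By \eqref{V} we have $V(s)\ge-C(1+|\log s|)$, so $tV(m)\ge-C(1+E)^{1/2}$. Evaluating the HJB equation at a minimum point of $u$, we get $u\ge-C(1+E)^{1/2}$.

Integrating the HJB equation against $M(b_0)$ and using \eqref{cur}, we find
\[
\int G(x,u')M(b_0)=\int(tV(m)-h_0-\lambda u)M(b_0)\le CB+C(1+E)^{1/2}.
\]
Hence $E\le C(1+B)$. Since $u=R_{b_0}[tV(m)-h_0-G(x,u')]$, Lemma \ref{LA1}(iii) gives
\[
\|u\|_{C^1}\le C(1+B).
\]
Integrating the HJB equation against $m$, and using $H-pH_p\le h_0$, we obtain
\[
t\int V(m)m\le\int(h_0+\lambda u)m\le C(1+B).
\]
As $sV(s)$ is bounded from below, $t\int V(m)^+m\le C_*(1+B)$ for some $C_*>0$. Splitting $\G$ according to whether $m\le2C_*$, we get $B\le|\G|\,V(2C_*)^++\frac12(1+B)$. So $B$ is bounded.
\end{proof}

\begin{Proposition}\label{PA}
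Assume \eqref{H}-\eqref{V}. Then $\cS$ is nonempty and compact. For $t\in(0,1]$, the Hamiltonian $H^t=h_0+b_0p+tG$ satisfies \eqref{H}. If all equilibria for the data $(H^t,tV)$, $t\in(0,1]$, are nondegenerate, then $\cS$ is a single point.
\end{Proposition}

\begin{proof}
By \eqref{H} we have $|H_p|\le C(1+|p|)$ and $G\ge\delta p^2/2-C$. So $H^t$ satisfies \eqref{H} for $t>0$, and it satisfies the hypothesis of Lemma \ref{LA2} uniformly in $t\in[0,1]$. On $C^1(\G)$ define
\[
T_t(u)=R_{b_0}\big[tV\big(M(H^t_p(x,u'))\big)-h_0-tG(x,u')\big].
\]
Fixed points of $T_t$ correspond to equilibria for $(H^t,tV)$, through $m=M(H_p^t(x,u'))$. The map $(t,u)\mapsto T_t(u)$ is of class $C^1$ with values in $C^2(\G)$. It is bounded on bounded sets, because \eqref{logm} holds for every $b\in Y^0$. Hence it is compact as a map into $C^1(\G)$.

The fixed points are bounded by Lemma \ref{LA2}, and $T_0$ is constant. By the Leray-Schauder theorem $T_1$ has a fixed point. Moreover the set $\{(t,u):T_t(u)=u\}$ is compact. At a fixed point of $T_1$, the pair $(u,m)\in C^2(\G)\times C^2(\G)$ depends continuously on $u\in C^1(\G)$. So $\cS$ is compact.

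At a fixed point, $\mathrm{Id}-DT_t(u)$ is a compact perturbation of the identity. Its kernel consists of the components $w$ of the solutions of the linearized system. Under the nondegeneracy assumption it is therefore invertible for $t\in(0,1]$, and it is the identity for $t=0$. By compactness and the implicit function theorem, the number of fixed points is finite and independent of $t\in[0,1]$. For $t=0$ this number is one.
\end{proof}

\end{document}
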